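# On the Pulse Shapes That Make Training a Single Spiking Neuron ∃ℝ-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a single spiking neuron with programmable weights and delays is known to be NP-complete when its pulses are rectangular. We study the same problem for a fixed nonnegative pulse that consists of finitely many smooth monotone pieces and decays at least exponentially. Unless every piece has the form $ce^{\lambda t}$, we prove that the consistency problem is hard for the existential theory of the reals, $\exists\mathbb R$, even for binary examples with a bounded number of ones. This covers every continuous pulse of the class, including triangles, trapezoids, the alpha function and the difference of two exponentials. For the same pulses, some realizable sets of $O(n)$ examples over $n$ inputs can be fitted with rational delays only if these have $2^{\Omega(n)}$ bits. Hence proper PAC learning with rational delays takes exponential time, with no complexity assumption. For piecewise polynomial pulses with rational coefficients and breakpoints we obtain a dichotomy: the problem is in NP for step functions and is $\exists\mathbb R$-complete for all other shapes.

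## 1 Spiking Neurons with General Pulses

We consider one spiking neuron $\mathcal N$ with binary *inputs* $x_1,\dots,x_n$. Input $a$ has a real *weight* $w_a$ and a real *delay* $d_a\ge0$. When $x_a=1$, it contributes the *potential*

$$V_a(t)=w_a\,\varepsilon(t-d_a), \tag{1}$$

where the function $\varepsilon$ is fixed and common to all synapses. With a *bias* $w_0<0$, the *excitation* is

$$\xi(t)=w_0+\sum_{a=1}^n x_aV_a(t). \tag{2}$$

The neuron *fires*, that is, outputs 1, iff $\xi(t)\ge0$ for some $t$. A common shift of the delays does not change the output, so we may allow negative delays in constructions.

A *pulse* is a bounded, right-continuous function $\varepsilon:\mathbb R\to[0,\infty)$ that vanishes for $t<0$, is not identically zero, and has the following two properties.

- **(P1)** There is a finite set $B$ of *breakpoints* such that on each component of $\mathbb R\setminus B$, called a *piece*, $\varepsilon$ is $C^2$ and $\varepsilon'$ is either identically zero or nowhere zero.
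- **(P2)** For some $D>0$ we have $\varepsilon(t+D)\le\varepsilon(t)/2$ for all $t\ge D$.

Bounded support implies (P2). A pulse is *piecewise exponential* if on each piece it equals $ce^{\lambda t}$, where $c\ge 0$ and $\lambda\in\mathbb R$ may depend on the piece.

The indicator of $[0,1)$ gives the neuron of Maass and Schmitt [10], which is Šíma's perceptron with delays [14] restricted to binary firing rates. This pulse is piecewise exponential, as are all step functions and the pulse $e^{-t}$. A continuous pulse never is, since $ce^{\lambda t}$ cannot rise continuously from zero. In particular, the standard postsynaptic potentials [5, 7]

$$te^{-t}\qquad\text{and}\qquad e^{-\alpha t}-e^{-\beta t}\quad(0<\alpha<\beta) \tag{3}$$

are not piecewise exponential. Neither is a trapezoid, however closely it approximates the rectangle.

The rectangle is meant as a simplification of such potentials. We show that this simplification changes the complexity of training, unless $NP=\exists\mathbb R$. Section 2 proves that training is $\exists\mathbb R$-hard for every pulse that is not piecewise exponential. Section 3 derives an unconditional exponential lower bound on the precision of the delays for these pulses. Section 4 gives upper bounds, which yield the dichotomy for piecewise polynomial pulses.

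## 2 A Single Spiking Neuron Encodes Real Arithmetic

A *training set* $T$ is a finite set of examples $(\boldsymbol x;b)$ with $\boldsymbol x\in\{0,1\}^n$ and $b\in\{0,1\}$. Each pulse defines its own decision problem.

**Consistency Problem for Pulse $\varepsilon$** (CP($\varepsilon$))
*Instance:* A training set $T$.
*Question:* Do some weights, bias and delays make $\mathcal N$ fire on all positive and on no negative examples of $T$?

For the rectangle, Maass and Schmitt [10] proved NP-completeness with binary delays. Šíma [14] proved NP-hardness for arbitrary delays using several levels of firing rates, and Šíma and Sgall [15] proved NP-completeness for arbitrary delays and binary inputs. For the related tempotron, Kording [9] studied the hardness of a discrete-time abstraction and left continuous time open.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It satisfies $NP\subseteq\exists\mathbb R\subseteq PSPACE$, and the first inclusion is believed to be strict [13]. Training neural networks is known to be $\exists\mathbb R$-complete [2, 3]. Those reductions fit a growing number of hidden units exactly to real-valued targets. Here there is one unit, and the data consist of bits.

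**Theorem 1.** *If the pulse $\varepsilon$ is not piecewise exponential, then CP($\varepsilon$) is $\exists\mathbb R$-hard. This holds even when the number of ones in each example is bounded by a constant depending only on $\varepsilon$.*

The proof starts from the observation behind Šíma's synchronization technique [14]: a positive example supplies a time instant, and negative examples constrain the potentials at that instant. We use such instants to gather many inputs near one point of the weight–delay plane. Near that point, the potential at a given instant is almost a linear functional on the plane. Incidences between vectors and these functionals express addition and multiplication, in the spirit of the constructions behind Mnëv's theorem [12]. A chain of layers, each of which squares the error of its predecessor, makes the arithmetic accurate enough.

Replacing a curved constraint by its Taylor approximation at a doubly exponentially small scale is an idea of Miltzow and Schmiermann [11]. Their framework assumes exact addition. We have only strict, one-sided comparisons at unknown times, so the approximate equalities must be built as well.

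We reduce from the following problem, which is $\exists\mathbb R$-complete [1].

**Equations with Inversion** (ETR-INV)
*Instance:* A system of equations of the forms $u=1$, $u+v=z$ and $uv=1$.
*Question:* Is there a solution with all variables in $[\frac12,2]$?

The proof occupies the rest of this section. We normalize $\sup\varepsilon=1$. **The constants in $O$, $\Omega$ and $\Theta$ depend on $\varepsilon$ alone.** In particular, they do not depend on the parameters $h,m,K,M$ introduced below.

### 2.1 Properties of the Pulse

On some piece, $\varepsilon$ is not of the form $ce^{\lambda t}$. There it is strictly monotone, hence positive, and $s=\varepsilon'/\varepsilon$ is not constant. Fix an open interval $I$ in this piece on which $s'\neq0$.

Choose rationals $y,r>0$ such that $[y-2r,y+2r]$ lies in $\varepsilon(I)$ and contains no one-sided limit of $\varepsilon$ at a breakpoint. Its preimage $J$ is a finite union of compact intervals avoiding $B$. On a fixed neighborhood of $J$, the derivatives $\varepsilon',\varepsilon''$ are bounded, and $\varepsilon,|\varepsilon'|$ are bounded away from zero. Let $\Lambda=\{t_1<\dots<t_k\}$ be the set of solutions of $\varepsilon(t)=y$. Then

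$$|\varepsilon(t)-y|=\Theta\big(\min\{1,\operatorname{dist}(t,\Lambda)\}\big)\qquad\text{for all }t. \tag{4}$$

Fix points $\theta_0<\theta_2<\theta_1$ in $I$ with $|\varepsilon(\theta_j)-y|<r$.

**Lemma 2.** *There is a combination $Z$ of three translates of $\varepsilon$, with coefficients $\omega_1,\omega_2,\omega_3\in(0,1]$, such that $\sup Z=1$ and $\sup_{|t|\ge\rho}Z(t)<1$ for every $\rho>0$.*

*Proof.* Call $t$ a *peak* of a function $F$ if the values of $F$ tend to $\sup F$ along some sequence converging to $t$. A positive combination of translates of $\varepsilon$ tends to zero at infinity. Its peaks therefore form a nonempty compact set, and it stays bounded away from its supremum outside any neighborhood of that set. It suffices to find a combination with just one peak, and then to shift and normalize it.

Let $b$ be the last peak of $\varepsilon$, and let $a=\inf\{t:\varepsilon(t)>0\}$. By (P1), for small $\kappa>0$ the pulse is positive and continuous on $(a,a+2\kappa)$. Put $F(t)=\varepsilon(t)+\lambda\varepsilon(t-b+a+\kappa)$. For small $\lambda>0$ we have $\sup F>1$, while $F\le1$ outside $[b-\kappa,b+\kappa]$.

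As $\kappa$ is small, some translate $F_1$ of $\varepsilon$ is continuous and strictly monotone on a neighborhood of this interval. For small $\mu>0$, all peaks of $F+\mu F_1$ lie in the interval. If $t$ is such a peak, then $F_1(t)$ is a subgradient of the convex function $\mu\mapsto\sup(F+\mu F_1)$. Choosing $\mu$ where this function is differentiable makes the peak unique. □

### 2.2 The Training Set

We choose integers $H,m,K,M$ in this order, each sufficiently large in terms of $\varepsilon$ and its predecessors, and put $h=1/H$. None of them depends on the ETR-INV instance. The number $N$, fixed in Section 2.5, will be linear in the size of the instance.

**Layers.** There are layers $0,\dots,N$. Each has three variables of its own, named $1,f,g$, and the product condition $f\cdot f=g$. Layer 0 has the linear condition $Hf=1$. Layer $N$ also contains the variables, equations and range conditions of the instance. Using the variable $1$, we write all linear conditions as inequalities $\sum c_vv\le0$ with integer coefficients. The intended value of $f$ in layer $l+1$ is that of $g$ in layer $l$.

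**Channels.** A *channel* is a symbol for a potential of the form (1). It will be implemented by many inputs. There are global channels $C,R,S_2,\dots,S_k$. Each layer has channels $G,W$, and channels $P_v,Q_v$ for each of its variables $v$. Within a layer we write

$$\Phi_v=P_v-G,\qquad \Psi_v=Q_v-G,\qquad E=W-G. \tag{5}$$

The difference $E$ serves as a tolerance: $U_1\approx U_2$ abbreviates the two inequalities $\pm(U_1-U_2)<E$.

Every channel has *nominal* weight 1. The nominal delay is $0$ for $C$ and the layer channels, and $h$ for $R$. For $S_j$ it is a number $d$ within $h$ of $t_j-t_1$ such that no $t_i-d$ is a breakpoint.

**Probes.** A *probe* is a list of inequalities

$$c_0+\sum_X c_XX<0 \tag{6}$$

in channels $X$, with integer coefficients, that are meant to hold at a common time. It *reads* the channels that occur in its conditions, and possibly one more.

A *level condition* is a pair of inequalities $\alpha<X<\beta$ with rational bounds, with denominators cleared. A probe with *nominal time* $t$ *measures* $X$ if it contains a level condition with $\beta-\alpha\le h^2$ that the nominal potential of $X$ satisfies at $t$. We use the same bounds for equal nominal values.

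A probe of *kind* $j\in\{0,1,2\}$ has nominal time $\theta_j$ and measures $C$ and $R$. A *free* probe contains the level condition $y-r<C<y+r$. The first group of probes performs the synchronization.

- **(C0)** For $X=R$ and for each layer channel $X$: $k$ probes with nominal times $t_1,\dots,t_k$, each measuring $C,X,S_2,\dots,S_k$.

Each layer has the following probes, separately for each choice of the indices.

- **(C1)** For each channel $X$ of the layer and $j=0,1$: a probe of kind $j$ that reads $X$ and demands $E>0$.
- **(C2)** For $j=0,1$: a probe of kind $j$ with $HE<\Phi_g+\Psi_g$.
- **(C3)** For each variable $v$ and $j=0,1$: a probe of kind $j$ with $|\Phi_v|,|\Psi_v|<3(\Phi_1+\Psi_1)$.
- **(C4)** For each variable $v$: a probe of kind 0 with $\Phi_1\approx0$, $\Phi_v\approx0$; a probe of kind 1 with $\Psi_1\approx0$, $\Psi_v\approx0$; and a probe of kind 2 with $\Phi_1\approx\Psi_1$, $\Phi_v\approx\Psi_v$.
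- **(C5)** For each condition $\sum c_vv\le0$: a probe of kind 2 with $\Phi_1>0$ and $\sum c_v\Phi_v<E$.
- **(C6)** For each condition $uv=z$: a free probe with $\Phi_u\approx\Psi_1$ and $\Phi_z\approx\Psi_v$.

Consecutive layers are linked as follows. Primes refer to the later layer, and $\approx$ between primed terms uses $E'$.

- **(C7)** For each channel $X'$ and $j=0,1$: a probe of kind $j$ with $|X'-G|<E$.
- **(C8)** A probe of kind 1 with $\Psi_1\approx0$, $\Psi'_1\approx0$, and a free probe with $\Phi_g\approx\Psi_1$, $\Phi'_f\approx\Psi'_1$.

We call the inequalities listed in (C1)–(C8) *fine*. Every probe reads $O(1)$ channels. Let $m\ge H+10$ bound the absolute values of all coefficients in (6), and let $K\ge2m$.

**Inputs and examples.** Each channel $X$ receives a *pool* of $M$ inputs and two further inputs $X^+,X^-$. Each probe receives three *timer pools* of $M$ inputs. The nominal weight $\omega$ of a channel pool is 1, and those of the three timer pools are $\omega_1,\omega_2,\omega_3$. We identify an example with its set of active inputs. The training set consists of the following examples.

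- **(T1)** For each channel, $\{X^+\}$ is positive and $\{X^+,X^-\}$ is negative.
- **(T2)** For each pool, let $\nu$ be an integer nearest to $K/\omega$. All its subsets of size $\nu+1$ are positive, and all of size $\nu-1$ are negative.
- **(T3)** For each probe, every set consisting of $K-1$ inputs from each of its timer pools is negative.
- **(T4)** For each probe, take $K$ inputs from each of its timer pools. For each channel $X$ that it reads, add $X^-$ and $m$ inputs from the pool of $X$. Every such set is positive.
- **(T5)** For each inequality (6) of a probe, form the sets in (T4) with $K+c_0$ in place of $K$ and $m+c_X$ in place of $m$. Every such set is negative.

The size of each example is bounded by a constant. The numbers of inputs and examples are linear in $N$ plus the size of the instance. The reduction needs only finitely many fixed rational constants and never evaluates $\varepsilon$, so it runs in polynomial time.

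By scaling the weights we always take $w_0=-K$. A set of inputs then fires iff its total potential reaches $K$.

### 2.3 From a Solution to a Neuron

Suppose that the instance has a solution. Give all variables their intended values, which lie in $(0,2]$.

Let $\varphi$ and $\psi$ be the multiples of $\varepsilon'-s(\theta_0)\varepsilon$ and $\varepsilon'-s(\theta_1)\varepsilon$ that equal 1 at $\theta_2$. Since $s$ is strictly monotone, both are nonnegative on $[\theta_0,\theta_1]$. On this interval $\varphi$ vanishes only at $\theta_0$, $\psi$ vanishes only at $\theta_1$, and $\psi/\varphi$ takes every positive value. Assign to the free probes in (C6) and (C8) nominal times in this interval at which $\psi/\varphi$ equals $u$ and $g$, respectively.

Give the global channels and all channels $G$ their nominal parameters. Let $\sigma>0$ be small. In layer $l$, associate with $P_v,Q_v,W$ the functions

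$$v\varphi,\qquad v\psi,\qquad \tfrac12hg(\varphi+\psi). \tag{7}$$

A channel associated with $\alpha\varepsilon+\beta\varepsilon'$ gets weight $1+\alpha\sigma^{l+1}$ and delay $-\beta\sigma^{l+1}$. As $\sigma\to0$, the differences $\Phi_v,\Psi_v,E$, divided by $\sigma^{l+1}$, converge to (7) locally uniformly on $I$.

Substitute (7) into (C1)–(C8). At the nominal time, both sides of every relation $\approx$ agree in the limit, the limit of the tolerance is positive, and the other inequalities hold strictly. In (C7), the left side is of smaller order than $E$. Thus, for each fine inequality $U<0$, the quotient of $U$ by a suitable power of $\sigma$ converges locally uniformly on $I$ to a continuous function that is negative at the nominal time.

Give every input in the pool of $X$ the parameters $(w_X,d_X)$ of that channel. Give $X^-$ the parameters $(-mw_X,d_X)$ and $X^+$ the parameters $(K+\frac12,d_X)$. For a probe with nominal time $t^*$, let its three timer pools consist of copies of the three summands of $Z(t-t^*)$. For small $\sigma$, the examples (T1)–(T3) are classified correctly, and the suprema of their potentials differ from $K$.

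A set in (T4) has potential $KZ(t-t^*)$. A set in (T5), for an inequality $U<0$, has potential

$$K+U(t)-(K+c_0)\big(1-Z(t-t^*)\big). \tag{8}$$

We show that the supremum of (8) is below $K$.

There is a $\rho>0$, depending only on $\varepsilon$ and $h$, such that $[\theta_0-\rho,\theta_1+\rho]\subset I$, and such that within distance $2\rho$ of $t^*$ the nominal potentials in the level conditions are continuous and satisfy those conditions. For $|t-t^*|\ge\rho$, Lemma 2 and the bound $U=O(m)$ show that (8) is at most $K-1$ once $K$ is large.

Now let $|t-t^*|\le\rho$, and let $\sigma$ be small. If $U$ comes from a level condition, then it is negative and bounded away from zero on this interval. If $U$ is fine, the same holds for $|t-t^*|\le\rho'$, with some $\rho'>0$ independent of $\sigma$. On the rest of the interval, $U\to0$ uniformly as $\sigma\to0$, while $1-Z$ is bounded away from zero. This proves the claim.

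Finally, multiply all timer weights by a factor slightly greater than 1. The sets in (T4) now fire, and all other examples remain correct.

### 2.4 Synchronization

Conversely, fix any neuron consistent with $T$. Write $\pi_a=(w_a,d_a)$. By (T1), every $X^-$ has negative weight, so its potential is nowhere positive.

Choose $\kappa\le1/K$ positive and smaller than the distance between any two breakpoints. We also require that $\varepsilon\ge1-1/K$ on some closed interval of length $\kappa$, and that $\varepsilon$ varies by at most $1/K$ over distance $\kappa$ within a piece, its left endpoint included. This is possible by right-continuity and (P1).

**Lemma 3.** *Every pool contains $3K$ inputs with weights $\omega+O(1/K)$ whose delays differ by at most $\kappa$.*

*Proof.* By (T2), at most $\nu$ inputs of the pool have weight below $K/(\nu+1)$. Discard them. The other weights are positive, so no set of at most $\nu-1$ remaining inputs fires. In particular, no pair fires, and all weights are at most $K$.

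By (P1) and (P2), there is a $D'$ such that $\varepsilon$ is nonincreasing on $[D',\infty)$ and $\varepsilon(t+D')\le\varepsilon(t)/(\nu+1)^2$ there. Suppose that remaining inputs $1,\dots,2\nu+2$ have delays increasing in steps of at least $D'$. The even-numbered ones reach $K$ at some time $\tau$. Let $2j$ be the last of them with $d_{2j}\le\tau$. For even $i<2j$,

$$V_i(\tau)\le \frac{K\,\varepsilon(\tau-d_{2j-1})}{(\nu+1)^2}\le\frac{V_{2j-1}(\tau)}{\nu+1}.$$

Hence the pair $\{2j-1,2j\}$ fires, a contradiction.

The remaining delays are therefore covered by $2\nu+1$ intervals of length $D'$. For large $M$, the pigeonhole principle gives $\max\{3K,\nu\}$ inputs whose weights differ by at most $\kappa$ and whose delays do too. Since $\nu-1$ of them do not fire, each of their weights $w$ satisfies $(\nu-1)(w-\kappa)(1-1/K)<K$. Together with $w\ge K/(\nu+1)$, this gives $w=\omega+O(1/K)$. □

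Sort these $3K$ inputs by delay. The middle $K$ form the *core* of the pool, and the first $K$ and last $K$ form its two *guards*. A set in (T4) is *admissible* if all its pool inputs come from cores. A *firing time* of a probe is a time at which one of its admissible sets has potential at least $K$.

**Lemma 4.** *Let $\tau$ be a firing time of a probe with level condition $\alpha<X<\beta$. Then $\alpha-h^2<V_a(\tau)<\beta+h^2$ for some core input $a$ of $X$.*

*Proof.* For each pool, consider the maximum of $V_a(\tau)$ over its core. Denote it by $v_X$ for channel $X$, and let $z$ be the sum of the three timer maxima.

For each pool, the $3K$ arguments $\tau-d_a$ straddle at most one breakpoint. Thus one entire guard lies in the same piece as the maximizing core input, and its potentials are within $O(1/K)$ of the maximum. Call this guard *good*.

The admissible set gives $K\le Kz+O(m)$. A set in (T3) taken from good guards gives $(K-1)(z-O(1/K))<K$. Hence $z=1+O(m/K)$.

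For an inequality $c_0+c_XX<0$, turn the admissible set into a set in (T5) by deleting inputs or adding inputs from good guards. The potential at $\tau$ changes by at least $c_0z+c_Xv_X-O(m/K)$, and this change must be negative. So $c_0+c_Xv_X<O(m^2/K)$. Since $c_X$ is a nonzero integer, the lemma follows for large $K$. □

We may assume $1/K\le h^2$. The core inputs of a channel $X$ then have weights $1+O(h^2)$ and delays within $h^2$ of a number $d_X$.

**Lemma 5.** *If $X$ is $R$ or a layer channel, then $d_X=d_C+O(h)$.*

*Proof.* Let $\tau_1,\dots,\tau_k$ be firing times of the probes (C0) for $X$, and let $i<j$. By Lemma 4 and (4), the point $\tau_j-d_{S_j}$ is within $O(h)$ of $\Lambda$.

The nominal argument of $S_j$ at time $t_i$ is $t_1-(t_j-t_i)+O(h)$, which is at distance $\Omega(1)$ from $\Lambda$. By Lemma 4 and (4), so is $\tau_i-d_{S_j}$. Hence $|\tau_i-\tau_j|=\Omega(1)$.

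For $Y\in\{C,X\}$, each of the $k$ points $\tau_i-d_Y$ is within $O(h)$ of $\Lambda$. Being well separated, they lie near distinct elements of $\Lambda$. Therefore $\min_i\tau_i-d_Y=t_1+O(h)$ for both choices of $Y$. □

Thus the parameters of all core inputs of layer channels lie in a disk of radius $O(h)$ about $(1,d_C)$. Let $\tau$ be a firing time of a probe in (C1)–(C8). Lemma 4 gives $\tau-d_C\in J$. Hence the function

$$(w,d)\longmapsto w\,\varepsilon(\tau-d) \tag{9}$$

has bounded second derivatives on the disk, and its gradient has norm $\Theta(1)$.

**Lemma 6.** *There are linear functionals $\ell_0,\ell_1,\ell_2$ on $\mathbb R^2$ such that, at every firing time of a probe of kind $j$, the gradient of (9) is $\ell_j+O(h)$ throughout the disk. Moreover,*

$$|\ell_i(\pi)|+|\ell_j(\pi)|=\Theta(|\pi|)\qquad\text{for }i\ne j,\ \pi\in\mathbb R^2. \tag{10}$$

*Proof.* Put $x=\tau-d_C$ and $\Delta=d_R-d_C=O(h)$. Lemma 4 gives

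$$\varepsilon(x)=\varepsilon(\theta_j)+O(h^2),\qquad \varepsilon(x-\Delta)=\varepsilon(\theta_j-h)+O(h^2).$$

Subtracting, we obtain $\Delta\varepsilon'(x)=h\varepsilon'(\theta_j)+O(h^2)$. Hence $|\Delta|=\Theta(h)$, and $\varepsilon'(x)=\lambda\varepsilon'(\theta_j)+O(h)$ with $\lambda=h/\Delta$.

Take $\ell_j=(\varepsilon(\theta_j),-\lambda\varepsilon'(\theta_j))$. Since $|\lambda|=\Theta(1)$ and the numbers $s(\theta_j)$ are distinct, (10) holds. □

### 2.5 From a Neuron to a Solution

Fine inequalities are used through the following *exchange rule*. Fix an admissible set $A$ of a probe and a time $\tau$ at which its potential is at least $K$. Expand a fine inequality by (5), and write each side as a sum of channels, with repetitions and without cancellation. A channel read by the probe may also be added to both sides.

Replace the terms on the right by distinct members of $A$, and those on the left by distinct core inputs outside $A$, always from the appropriate pools. The resulting inequality between potentials holds at $\tau$. Indeed, exchanging the inputs on the right for those on the left turns $A$ into a set in (T5).

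Each channel occurs at most $H+10\le m$ times, and $K\ge2m$. So any assignment of distinct core inputs to the terms of one inequality is compatible with some admissible set.

**The copies of a channel agree.** Fix a layer. Choose core inputs $a^*$ of $W$ and $b^*$ of $G$ that minimize $\eta=|\pi_{a^*}-\pi_{b^*}|$. By (C1), $\eta>0$. Call the other core inputs of the layer *ordinary*.

Let $a\ne b$ be ordinary inputs of one channel. For $j=0,1$, the exchange rule applied to (C1) gives $V_a-V_b<V_{a^*}-V_{b^*}$ at a firing time of kind $j$. By Lemma 6,

$$\ell_j(\pi_a-\pi_b)\le O(\eta+h|\pi_a-\pi_b|).$$

The same holds with $a$ and $b$ interchanged. For small $h$, (10) therefore gives

$$|\pi_a-\pi_b|=O(\eta). \tag{11}$$

Let $\pi_X$ be the parameters of a fixed ordinary input of $X$, and put

$$p_v=\pi_{P_v}-\pi_G,\qquad q_v=\pi_{Q_v}-\pi_G,\qquad \delta=\max_v\max\{|p_v|,|q_v|\}=O(h).$$

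**The tolerance is small.** Let $\pi=\pi_a-\pi_b$ for ordinary inputs $a$ of $W$ and $b$ of $G$. Then $|\pi|\ge\eta$. By (C1), $\ell_j(\pi)\ge-O(h|\pi|)$ for $j=0,1$. With (10), this shows that $\ell_0(\pi)+\ell_1(\pi)$ is positive and of order $|\pi|$.

Use the same $H$ disjoint pairs $(a,b)$ in both probes (C2), and add the two inequalities. By Lemma 6 and (11), $H\eta=O(|p_g|+|q_g|+\eta)$. Hence

$$\eta=O\big(h(|p_g|+|q_g|)\big). \tag{12}$$

In particular $\delta>0$, and the *error* of the layer,

$$e=\eta/\delta+\delta,$$

is $O(h)$.

**Linearization.** For each probe in (C3)–(C6) and (C8), fix one admissible set and its firing time. For each layer whose $E$ occurs in the probe, let the set contain $a^*$ and omit $b^*$. Apply the exchange rule with $a^*,b^*$ for $E$ and ordinary inputs elsewhere. This is possible for all inequalities of the probe at once, since $E$ always stands on the larger side.

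Let $\ell$ be the gradient of (9) at $\pi_G$ for this probe. By (11) and Taylor's theorem, its inequalities hold after the substitutions

$$\Phi_v\mapsto\ell(p_v)+O(e\delta),\qquad \Psi_v\mapsto\ell(q_v)+O(e\delta),\qquad E\mapsto O(e\delta). \tag{13}$$

For a probe of kind $j$, we have $\ell=\ell_j+O(h)$.

**The unit vectors form a basis.** From (C3) and (10) we get $\delta=O(|p_1|+|q_1|+h\delta)$, so $\delta=O(|p_1|+|q_1|)$. By (C4), the numbers $\ell_0(p_1)$, $\ell_1(q_1)$ and $\ell_2(p_1-q_1)$ are $O(h\delta)$. Then (10) gives $|p_1|=O(|q_1|+h\delta)$, and symmetrically. Hence both norms are $\Theta(\delta)$.

Put $p=p_1/\delta$ and $q=q_1/\delta$. We have $\ell_0(p),\ell_1(q)=O(h)$. By (10), the numbers $|\ell_1(p)|$, $|\ell_2(p)|$ and $|\ell_0(q)|$ are $\Theta(1)$. It follows that $|\det(p,q)|=\Theta(1)$. So the functional $\ell$ of every probe satisfies

$$|\ell(p)|+|\ell(q)|=\Theta(1). \tag{14}$$

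**Decoding the variables.** Write $p_v/\delta=\hat vp+\beta q$, with bounded coefficients. At the probe of kind 0 in (C4), both $\ell(p)$ and $\ell(p_v/\delta)$ are $O(e)$. By (14), $\beta=O(e)$. Likewise, the probe of kind 1 gives $q_v/\delta=\tilde vq+O(e)$ for a bounded $\tilde v$.

At the probe of kind 2, we have $\ell(p)=\ell(q)+O(e)$ and $\hat v\ell(p)=\tilde v\ell(q)+O(e)$. By (14), $\tilde v=\hat v+O(e)$. Thus

$$p_v/\delta=\hat vp+O(e),\qquad q_v/\delta=\hat vq+O(e),\qquad \hat v=O(1),\qquad\hat1=1. \tag{15}$$

At a probe (C5), $|\ell(p)|=\Theta(1)$, and $\Phi_1>0$ makes $\ell(p)$ positive. Hence every linear condition gives

$$\sum c_v\hat v\le O\Big(e\sum|c_v|\Big). \tag{16}$$

At a probe (C6), we have $\hat u\ell(p)=\ell(q)+O(e)$. By (14), this forces $|\ell(p)|=\Theta(1)$. Substituting into $\hat z\ell(p)=\hat v\ell(q)+O(e)$ yields

$$\hat z=\hat u\hat v+O(e). \tag{17}$$

By (12) and (15), $e=O(h|\hat g|+he+\delta)$. By (17), $\hat g=\hat f^2+O(e)$. For small $h$, these two estimates imply

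$$e=O(h|\hat g|+\delta),\qquad |\hat g|=O(\hat f^2+\delta),\qquad e=O(h\hat f^2+\delta). \tag{18}$$

**Each layer squares the error.** Put $\mu=|\hat g|+\delta$, so that $e=O(\mu)$ and $\eta\le e\delta=O(\mu^2)$. In layer 0, (16) gives $\hat f=h+O(e)=O(h)$. Hence $\mu_0=O(h)$.

Now consider two consecutive layers. The argument for (11), applied to (C7), gives $|\pi_{X'}-\pi_G|=O(\eta)$ for every channel $X'$. Therefore $\delta'=O(\mu^2)$. Also, at each probe (C8), the gradients $\ell$ at $\pi_G$ and $\ell'$ at $\pi_{G'}$ differ by $O(\eta)=O(e)$.

At the probe of kind 1 in (C8), we have $\ell(q)=O(e)$ and $\ell(q')=O(e+e')$. Expanding $q'$ in the basis $p,q$ and using (14), we get $q'=\beta q+O(e+e')$ with $\beta$ bounded.

At the free probe in (C8), $\ell(q)=\hat g\ell(p)+O(e)=O(\mu)$. Hence $\ell'(q')=O(\mu+e')$. The same probe gives $\hat f'\ell'(p')=\ell'(q')+O(e')$, which forces $|\ell'(p')|=\Theta(1)$ by (14). Using (18) and the boundedness of $\hat f'$ and $\mu$, we obtain

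$$|\hat f'|=O(\mu+e')=O(\mu+h|\hat f'|).$$

So $\hat f'=O(\mu)$, and $\mu'=O(\hat f'^2+\delta')=O(\mu^2)$.

Thus $\mu_{l+1}\le c\mu_l^2$ for a constant $c\ge1$ independent of $h$. For small $h$ we have $c\mu_0\le\frac12$, and consequently

$$\delta_N\le\mu_N\le2^{-2^N},\qquad e_N=O\big(2^{-2^N}\big). \tag{19}$$

**An exact solution exists.** We use the following case of Theorem 1 of Jeronimo, Perrucci and Tsigaridas [8]. Let an integer polynomial in $j\ge2$ variables have degree at most 4 and coefficients of absolute value at most $A$. If its minimum on $[\frac12,2]^j$ is positive, then that minimum is at least

$$\big(2^{4-j/2}\max\{A,6j\}\,4^j\big)^{-j8^j}.$$

Let the instance have $n_0$ variables and equations in total, with at least two variables. Let $F$ be the sum of the squared residuals of its equations. The minimum of $F$ on the box is then either zero or at least $2^{-2^{O(n_0)}}$.

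Take the values $\hat v$ in layer $N$, and move each to the nearest point of $[\frac12,2]$. By (16), (17) and (19), the resulting point has $F=O(n_02^{-2^N})$. If $N$ is a sufficiently large constant multiple of $n_0$, the minimum must be zero. So the instance has a solution, and Theorem 1 is proved. □

**Corollary 7.** *If $NP\ne\exists\mathbb R$, then CP($\varepsilon$) lies outside NP for every continuous pulse $\varepsilon$.*

## 3 The Delays May Need Exponentially Many Bits

For rectangular pulses, weights and delays of polynomial length always suffice [10]. In geometry, repeated squaring is known to force coordinates of exponential length [6]. The layers of Section 2 have the same effect on synaptic delays.

**Theorem 8.** *Let the pulse $\varepsilon$ not be piecewise exponential. For infinitely many $n$ there is a realizable training set of $O(n)$ examples over $n$ inputs, each with a bounded number of ones, such that every consistent neuron has two delays with*

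$$0<|d_a-d_b|\le2^{-2^{\Omega(n)}}.$$

*If its delays are rational, one of their denominators has $2^{\Omega(n)}$ bits.*

*Proof.* Apply the construction with layers $0,\dots,N$ to the empty system of equations. Now that $h,m,K,M$ are fixed, the numbers of inputs and examples are $\Theta(N)$. The training set is realizable by Section 2.3.

In any consistent neuron, the vectors $p_1,q_1$ of layer $N$ are linearly independent, so one of them has a nonzero delay coordinate. By (19), this coordinate has absolute value at most $2^{-2^N}$. If two distinct rationals are this close, the product of their denominators is at least $2^{2^N}$. □

For continuous pulses, consistent rational parameters do exist. Indeed, in the neuron of Section 2.3 the supremum of each potential differs from $K$, and it depends continuously on the parameters.

The nonlearnability results for the rectangle [14, 15] assume $RP\ne NP$. For the pulses above, the length of the hypothesis is already an obstacle. In the next statement, the target is any neuron with pulse $\varepsilon$, and time is measured in terms of $n$, regardless of the length of the target's parameters.

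**Corollary 9.** *Let the pulse $\varepsilon$ not be piecewise exponential. Every proper PAC learner that writes its delays as quotients of binary integers needs time $2^{\Omega(n)}$, for infinitely many $n$, to reach an error bound of order $1/n$ with probability $\frac12$.*

*Proof.* Use the uniform distribution on the set $T$ from Theorem 8. A hypothesis with error at most $1/(|T|+1)$ is consistent with $T$. □

## 4 A Dichotomy for Piecewise Polynomial Pulses

Theorem 1 requires no effective description of the pulse, but upper bounds do. We use the theorem of Erickson, van der Hoog and Miltzow [4] that a problem belongs to $\exists\mathbb R$ iff its positive instances have real-valued witnesses verifiable in polynomial time on a real RAM.

**Theorem 10.**

1. *Let $\varepsilon$ be a piecewise polynomial pulse with rational coefficients and rational joints between its polynomial parts. Then CP($\varepsilon$) is in NP if $\varepsilon$ is a step function, and is $\exists\mathbb R$-complete otherwise.*
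2. *For the pulse $e^{-\alpha t}-e^{-\beta t}$ with $0<\alpha<\beta$ and $\alpha/\beta$ rational, CP($\varepsilon$) is $\exists\mathbb R$-complete.*
3. *For the pulse $e^{-t}$, CP($\varepsilon$) is in NP.*

*Proof.* A nonconstant polynomial does not agree with any $ce^{\lambda t}$ on an interval, and the pulse in part 2 is continuous. So both hardness claims follow from Theorem 1. For the upper bounds, normalize $w_0=-1$.

For a piecewise polynomial pulse, the witness consists of the weights and delays. Sort the numbers $d_a+b$, where $b$ ranges over the joints. Between consecutive numbers, the excitation of each example is a polynomial of bounded degree whose coefficients can be computed by arithmetic. By quantifier elimination, whether it is nonnegative somewhere on such a half-open interval is a fixed Boolean combination of polynomial inequalities in the coefficients and endpoints. This gives a polynomial-time real verifier.

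In part 2, rescale time so that $\alpha$ and $\beta$ are integers. Use the weights and the numbers $z_a=e^{d_a}\ge1$ as the witness. Between consecutive delays, and after the last one, the excitation is a polynomial of bounded degree in $e^{-t}$. The same verification applies.

For a step function, guess the order, with ties, of the numbers $d_a+b$. Its realizability is a linear feasibility problem. The order determines the polynomially many vectors $(\varepsilon(t-d_a))_a$ that occur. Guess one of them for each positive example to witness its firing. All remaining conditions are linear in the weights.

In part 3, guess the order, with ties, of the delays, and put $z_a=e^{d_a}$ and $u_a=w_az_a$. A positive potential decreases between arrivals. So the neuron fires on $\boldsymbol x$ iff

$$\sum_{a:\,d_a\le d_b}u_ax_a\ge z_b\qquad\text{for some }b.$$

Guess such a $b$ for each positive example. All conditions, including the order and $z_a\ge1$, are then linear in the $u_a$ and $z_a$. □

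## 5 Conclusion

The consistency problem for one spiking neuron is in NP for the rectangle and for the pure exponential, two pulses that rise instantaneously. For every continuous pulse satisfying (P1) and (P2), it is $\exists\mathbb R$-hard, and exact training may require delays of exponential length. Among rational piecewise polynomial pulses, step functions are the only ones whose consistency problem is in NP, unless $NP=\exists\mathbb R$.

Our hard instances are fitted only with extremely small margins, so these bounds do not address training with a prescribed margin. We have not classified all piecewise exponential pulses, in particular those whose pieces have different rates. For the alpha function we have proved hardness only, and its membership in $\exists\mathbb R$ is left open.
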